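# Minimax rates for memory-bounded sparse regression with a known random design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-sparse linear regression when the entire $n\times d$ design matrix is available for free and only the responses must pass through a memory of $B$ bits. For a typical design with i.i.d. sign or Gaussian entries, and Laplace or Gaussian noise of variance $\sigma^2$, we show that the minimax squared error is
$$\widetilde\Theta\left(\frac{\sigma^2k}{n}\max\left\{1,\frac{\min\{n,d\}}{B}\right\}\right).$$
This holds for any constant number of passes, provided that $k\le d/20$, that $n$ and $B$ exceed $k$ by logarithmic factors, and that the bound on the parameter norm is at least $\sigma$. Thus, up to logarithms, the $\sigma^2kd/(Bn)$ lower bound of Steinhardt and Duchi survives free access to the covariates when $n\ge d$. Between $n=B$ and $n=d$, additional observations improve the error by at most logarithmic factors.

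## 1. Introduction

A regression procedure with little memory must discard most of its data. In high dimensions nearly all of these data are covariates, and it is natural to attribute the statistical cost of limited memory to them. Yet covariates need not occupy working memory. An experimental design may be fixed in advance, and a sensing matrix may be built into a device. We ask how much of the cost remains when only the responses have to be remembered.

Much of what is known about estimation with limited memory comes from communication lower bounds. Shamir (2014) used them for sparse mean estimation. Steinhardt and Duchi (2015) proved that sparse regression with $B$ bits has squared error $\Omega(\sigma^2\min\{kd/(Bn),1\})$ for random sign covariates. Their proof gives the responses to the learner almost for free and counts the information retained about each fresh covariate vector. Branching-program methods go beyond communication (Raz, 2016; Garg et al., 2018; Sharan et al., 2019), and recent work treats sparse and planted testing problems (Garg et al., 2026; Pensia et al., 2027). These results also concern streams whose samples are entirely unknown until they arrive.

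The closest result to ours is due to Braverman et al. (2016). Through a reduction from mean estimation that allows fixed designs, they show that $m$ machines need about $\min\{n/m,d\}$ bits each to attain the unconstrained rate. Counting communication cannot, however, determine the tradeoff with memory. Suppose that the design is known and the stream is divided equally among $m$ parties, each sending $B=\widetilde\Omega(k)$ bits. One party can solve the problem from its own $n/m$ responses, or the parties can publish $\widetilde\Omega(\min\{mB,n\})$ responses. For $B\le n$, the better option has error $\widetilde O(\sigma^2k/\sqrt{Bn})$. The memory lower bound that we prove is polynomially larger throughout $B\ll n\ll d^2/B$.

### 1.1. Outline of results

We observe
$$Y^{(i)}=\langle w^*,X^{(i)}\rangle+\epsilon^{(i)},\qquad i=1,\dots,n,$$
where the noise is i.i.d. and $w^*$ lies in $\mathcal W=\{w\in\mathbb R^d:\|w\|_0\le k,\ \|w\|_2\le r\}$.

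**Procedures with a known design.** A *$(B,p)$-procedure* keeps a state $Z\in\{0,1\}^B$ and reads the responses in order, $p$ times. On reading $Y^{(i)}$ in pass $l$, it replaces $Z$ by $F_{l,i}(Z,Y^{(i)})$. Its estimate $\widehat w$ is a function of the final state. The initial state, the update maps and the output map may depend arbitrarily on the whole matrix $X$ and on an independent random seed. We require only measurability. Define
$$\mathfrak M_{B,p}(X)=\inf_{(B,p)\text{-procedures}}\ \sup_{w^*\in\mathcal W}\ \mathbb E\|\widehat w-w^*\|_2^2,$$
where the expectation is over the noise and the seed. The memory-constrained procedures of Steinhardt and Duchi are the special case in which $p=1$, the $i$th update sees only the $i$th row, and the output map sees no rows.

Our main result is a lower bound (Theorem 2). For sign covariates, Laplace noise and $k\le d/20$, all but an $e^{-n/2}$ fraction of designs satisfy
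$$\mathfrak M_{B,p}(X)\ \ge\ c\min\left\{r^2,\ \frac{\sigma^2kd}{(pB+\log n)(n+d\log d)\log^2n}\right\}.\tag{1}$$
A one-pass sketch matches this bound, combined with the classical one, up to logarithms when $p$ is constant (Theorem 3). Under the assumptions in the abstract, stated precisely in Corollary 1, there are three regimes for $B\le d$:

| Sample size | $n\le B$ | $B\le n\le d$ | $n\ge d$ |
|---|---|---|---|
| Minimax error, up to logarithms | $\sigma^2k/n$ | $\sigma^2k/B$ | $\sigma^2kd/(Bn)$ |

In the middle regime it is nearly optimal to ignore every response after the first $B$. In the last regime, knowing all past and future covariates cannot beat the Steinhardt–Duchi bound by more than logarithmic factors.

Isotropy alone does not imply (1). For random rows of a Hadamard matrix and $k=1$, logarithmic memory gives polynomially small error in the middle regime whenever $n$ is a fixed power of $d$ (Proposition 1).

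### 1.2. Summary of techniques

The procedure is chosen after the design is drawn, so we need a property of $X$ that defeats all procedures at once. Even for binary responses, the number of procedures is doubly exponential in $B$. A union bound over them is useless when $d$ is polynomial in $B$.

We instead view the likelihood ratio of the final state as a function of the column that carries the signal. We decompose this function over a binary tree of time intervals and clip one factor at each node. The resulting functions belong to classes that depend on neither the procedure nor the design. Because the clipped factors are close to one, these classes have essentially the complexity of *linear* functions of unit norm. No member can then be large on many columns of $X$.

Several ingredients come from earlier work. The null distribution with matched response marginals is that of Steinhardt and Duchi (2015). Recursing on the state at the middle of an interval goes back, in pseudorandomness, to Nisan (1992). Truncating large likelihoods is central to Raz (2016) and Garg et al. (2018). Applying the contraction principle layer by layer inside an exponential moment is an idea of Golowich et al. (2018) for neural networks.

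**Notation.** The rows of $X$ are $X^{(i)}$ and its columns are $X_j$. We write $[u]_T$ for the projection of $u$ onto $[-T,T]$, and $(u)_+=\max\{u,0\}$. Logarithms are natural, $n,d\ge2$, and $c,C$ denote positive universal constants. Tildes hide powers of $\Lambda=\log(nd(2+r/\sigma))$.

## 2. Lower bound for a single column

We first consider a general noisy channel. Let $\pi$ be a distribution on $[-1,1]$. Let $q_u$, for $u\in[-1,1]$, be positive probability densities with respect to a common measure on $\mathbb R$, satisfying
$$|\log q_u(y)-\log q_v(y)|\le\theta|u-v|\qquad\text{for all }u,v,y.\tag{2}$$
For $x\in[-1,1]^n$, let $P_x$ be the law of independent responses $Y^{(i)}\sim q_{x^{(i)}}$. Under the null law $\bar P$, the responses are i.i.d. with density $\bar q=\int q_u\,d\pi(u)$.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $X$ have i.i.d. entries with law $\pi$, and suppose that (2) holds with*
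$$0<\theta^2\le\frac{c_0\,d}{(pB+\log n)(n+d\log d)\log^2n}.\tag{3}$$
*With probability at least $1-e^{-n/2}$ over $X$, the final state $Z$ of every deterministic $(B,p)$-procedure satisfies*
$$\frac1d\sum_{j=1}^d\big\|P_{X_j}(Z)-\bar P(Z)\big\|_{\rm TV}\le\frac1{10}.$$

For an interpretation, draw $d=n$ random strings in $\{-1,1\}^n$. Pick one and flip each of its bits with probability $(1-\vartheta)/2$, where $\vartheta^2\le c/((B+\log n)\log^3n)$. With high probability over the list, the result fools every ordered read-once branching program of width $2^B$ with error $1/10$. For comparison, the "bounded independence plus noise" bound of Forbes and Kelley (2018) allows a constant noise rate and any reading order, but uses $\Omega(B)$-wise independence and hence $2^{\Omega(B)}$ strings.

### 2.1. Proof of Theorem 1

**Overview.** We construct a surrogate for the likelihood ratio and bound total variation by the amount lost in clipping it (Lemma 1). We then place the surrogate in a fixed function class (Lemma 2). The main step shows that this class loses little to clipping on the columns of a random matrix (Lemma 3).

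We may assume that $n=2^h$, by appending fewer than $n$ independent rows whose responses the procedure ignores. Set
$$H=2pB\log2+\log(600n^2),\qquad\lambda=\theta\sqrt{8H},\qquad\tau=\frac1{50h},\qquad T=\frac\tau\lambda.$$
For small enough $c_0$, condition (3) gives
$$\theta\le\frac14,\qquad\lambda^2h^2\Big(\log(4d)+\frac nd\Big)\le\frac1{400^2},\qquad\text{and hence}\quad T\ge8\sqrt{\log(4d)}.\tag{4}$$
Let $\ell_u=q_u/\bar q$. By (2), $\ell_u\le e^{2\theta}\le2$. It follows that
$$|\ell_u-1|\le1,\qquad|\ell_u-\ell_v|\le2\theta|u-v|,\qquad\int\ell_u\,d\pi(u)=1.\tag{5}$$
Below, $I$ ranges over the $2n-1$ dyadic subintervals of $[n]=\{1,\dots,n\}$. If $|I|>1$, then $A$ and $D$ denote its left and right halves. We write $\bar{\mathbb E}$ for expectation under $\bar P$.

**Conditioning on boundary states.** Fix a deterministic procedure. Let $M_t$ be the $p$-tuple of its states after position $t$ in each pass, with $M_0$ listing the states at the start of each pass. For $I=\{s+1,\dots,t\}$, put $\partial I=(M_s,M_t)$. Let $\mathcal R_I(a,b)$ be the set of response blocks $Y_I$ that take state $a_l$ to state $b_l$ under the updates of pass $l$, for every $l$.

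Under $\bar P$, the law of $Y_I$ given $\partial I=(a,b)$ is $\bar P(\,\cdot\mid Y_I\in\mathcal R_I(a,b))$. To see this, run the procedure while skipping $I$: in pass $l$, check that the state at position $s$ is $a_l$, and resume from $b_l$ at position $t$. The event $\partial I=(a,b)$ occurs exactly when all checks succeed and $Y_I\in\mathcal R_I(a,b)$. The checks involve only responses outside $I$.

Fixing also the middle tuple, say $a'$, restricts $Y_I$ to $\mathcal R_A(a,a')\times\mathcal R_D(a',b)$. This gives the usual rectangle property:

> **(R)** Given $(\partial A,\partial D)$, the blocks $Y_A$ and $Y_D$ are independent. Their laws are those given $\partial A$ alone and $\partial D$ alone, respectively.

Call $\partial I=(a,b)$ *common* if $\bar P(Y_I\in\mathcal R_I(a,b))\ge e^{-H}$. There are $2^{2pB}$ pairs $(a,b)$, so
$$\bar P(\partial I\text{ is not common})\le\frac1{600n^2}.\tag{6}$$

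**A clipped likelihood ratio.** The likelihood ratio of $\partial I$, when the signal is present only on $I$, is
$$L_I(x)=\bar{\mathbb E}\Big[\prod_{i\in I}\ell_{x^{(i)}}(Y^{(i)})\ \Big|\ \partial I\Big].$$
We define three more random functions of $x$, working upward from the leaves:
$$\begin{aligned}
S_{\{i\}}&=\ell_{x^{(i)}}(Y^{(i)})-1,& S_I&=S_A+(1+W_A)S_D,\\
V_I&=\bar{\mathbb E}[S_I\mid\partial I],& W_I&=[V_I]_\tau\,\mathbf 1\{\partial I\text{ is common}\}.
\end{aligned}\tag{7}$$
The function $S_I$ is determined by $Y_I$ and the left boundary tuple of $I$. By (5), both $|S_I|$ and $|V_I|$ are at most $(1+\tau)^hn\le2n$. Property (R) gives
$$L_I=\bar{\mathbb E}[L_AL_D\mid\partial I],\qquad V_I=\bar{\mathbb E}[V_A+(1+W_A)V_D\mid\partial I].\tag{8}$$
If $W_A$ always equalled $V_A$, we would have $1+V_I=L_I$. The first lemma shows that the errors from clipping merely add.

**Lemma 1.** *For every $x\in[-1,1]^n$,*
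$$\|P_x(Z)-\bar P(Z)\|_{\rm TV}\le\tau+3\sum_I\bar{\mathbb E}|V_I(x)-W_I(x)|.$$

**One class for all procedures.** Let $\mathcal F_{\{i\}}$ be the set of $1$-Lipschitz functions of $x^{(i)}\in[-1,1]$ with mean zero under $\pi$. For $|I|>1$, let
$$\mathcal F_I=\overline{\operatorname{conv}}\Big\{\alpha f+\beta\big(1+\lambda[g]_T\big)f'\ :\ f,g\in\mathcal F_A,\ f'\in\mathcal F_D,\ \alpha^2+\beta^2\le1\Big\},\tag{9}$$
with closure in the uniform norm. By induction, $\mathcal F_I$ is compact, convex and symmetric. Its members depend only on the coordinates in $I$ and have mean zero under $\pi^{\otimes n}$.

**Lemma 2.** *Whenever $\partial I$ is common, $V_I\in\lambda\mathcal F_I$.*

It remains to study these classes, which no longer involve the procedure.

**Lemma 3 (Few columns are large).** *With probability at least $1-(h+1)e^{-n}$ over $X$,*
$$\sum_I\ \sup_{f\in\mathcal F_I}\ \sum_{j=1}^d\big(|f(X_j)|-T\big)_+\le\frac{24n(h+1)}{T}.$$

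The three lemmas are proved in Sections A.1–A.3. For intuition about the last one, take sign covariates and set $\lambda=0$ in (9). Then $\mathcal F_I$ is the unit ball of linear functions. We show that restoring the nonlinear term multiplies the complexity by only $1+O(\tau)$ at each of the $h$ levels.

**Completing the proof.** Work on the event of Lemma 3, which does not depend on the procedure. Its probability is at least $1-e^{-n/2}$. If $\partial I$ is common, then $V_I=\lambda f$ for some $f\in\mathcal F_I$, and $|V_I-W_I|=\lambda(|f|-T)_+$. Otherwise $|V_I-W_I|\le2n$. Lemma 1 and (6) now give
$$\begin{aligned}
\frac1d\sum_j\|P_{X_j}(Z)-\bar P(Z)\|_{\rm TV}
&\le\tau+3\left(\frac{24\lambda n(h+1)}{Td}+\frac{(2n)^2}{600n^2}\right)\\
&\le\frac1{25}+7200\,\frac{\lambda^2h^2n}{d}\ <\ \frac1{10},
\end{aligned}$$
where the last step uses (4). ∎

## 3. Lower bound for general $k$

Theorem 1 holds for all procedures simultaneously, including those that add a known vector to the responses. This makes the passage to general $k$ short.

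**Theorem 2.** *Let $k\le d/20$, and let $X$ have i.i.d. entries in $[-\rho,\rho]$. Suppose that the noise has a density $\nu$ whose logarithm is $(1/\varsigma)$-Lipschitz. With probability at least $1-e^{-n/2}$,*
$$\mathfrak M_{B,p}(X)\ge\frac16\min\left\{r^2,\ \frac{\varsigma^2}{\rho^2}\cdot\frac{c_0\,kd}{(pB+\log n)(n+d\log d)\log^2n}\right\}.$$

Laplace noise of variance $\sigma^2$ has $\varsigma=\sigma/\sqrt2$, which gives (1).

**Proof.** Define $\delta>0$ by setting $k\delta^2$ equal to the displayed minimum. The channel $q_u(y)=\nu(y-\delta\rho u)$ satisfies (2) and (3) with $\theta=\delta\rho/\varsigma$. Fix a design for which Theorem 1 holds for $X/\rho$.

Draw distinct indices $J_1,\dots,J_k$ uniformly and set $w^*=\delta\sum_le_{J_l}\in\mathcal W$. It suffices to bound the Bayes risk. We may therefore fix the seed, and we may project $\widehat w$ onto the ball of radius $\delta\sqrt k$. The set $\widehat U=\{j:\widehat w_j\ge\delta/2\}$ then has at most $4k$ elements.

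Condition on $J_2,\dots,J_k$ and put $w'=\delta\sum_{l\ge2}e_{J_l}$. Given $J_1=j$, the vector $Y-Xw'$ has law $P_{X_j/\rho}$. Adding $(Xw')^{(i)}$ to the $i$th input before each update defines another $(B,p)$-procedure, to which Theorem 1 applies. Under $\bar P$, its output satisfies $\sum_j\bar P(j\in\widehat U)\le4k$. Since $J_1$ is uniform on $d-k+1$ indices,
$$\mathbb P(J_1\in\widehat U\mid J_2,\dots,J_k)\le\frac{4k+d/10}{d-k+1}<\frac13.\tag{10}$$
The same bound holds for each $J_l$. Every missed index contributes at least $\delta^2/4$ to the loss, so the Bayes risk is at least $k\delta^2/6$. ∎

## 4. An algorithm and upper bound

We give a matching procedure for the following models.

**Assumption A.** *The entries of $X$ are i.i.d. uniform signs or i.i.d. standard Gaussians. The noise is independent of $X$ and is centered Laplace or Gaussian with variance $\sigma^2$. Moreover, $k\le d/20$, $n\ge Ck\Lambda$ and $B\ge Ck\Lambda^2$ for a sufficiently large $C$.*

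Like Steinhardt and Duchi (2015), we sketch a sum of gradients. With a known design it is enough to sketch $X^\top Y$, because the decoder can account exactly for the Gram matrix $\Sigma=X^\top X$.

> **Algorithm 1: Sketched normal equations**
>
> 1. Set $b=\min\{n,\lfloor B/(C_1\Lambda)\rfloor\}$. From the seed, draw $G\in\mathbb R^{b\times d}$ with i.i.d. $N(0,1/b)$ entries. Initialize $z=0\in\mathbb R^b$.
> 2. On reading $Y^{(i)}$, add $Y^{(i)}GX^{(i)}$ to $z$. Round each coordinate to the nearest multiple of $\sigma e^{-2\Lambda}$ in $[-\sigma e^{6\Lambda},\sigma e^{6\Lambda}]$.
> 3. Return $\widehat w\in\arg\min_{w\in\mathcal W}\|z-G\Sigma w\|_2$.

For a suitable universal $C_1$, the state occupies at most $B$ bits. The last step searches over supports, and we make no claim about its running time.

**Theorem 3.** *Under Assumption A, with probability at least $1-Ce^{-cn}$ over $X$, Algorithm 1 satisfies*
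$$\sup_{w^*\in\mathcal W}\mathbb E\|\widehat w-w^*\|_2^2\le C\sigma^2k\Lambda^2\left(\frac1n+\frac{d}{B(n+d)}\right).$$

**Corollary 1.** *Let Assumption A hold, let $r\ge\sigma$, and let $p$ be at most a fixed power of $\Lambda$. With probability at least $1-C/n$,*
$$\mathfrak M_{B,p}(X)=\widetilde\Theta\left(\frac{\sigma^2k}{n}\max\left\{1,\frac{\min\{n,d\}}B\right\}\right).$$

The proofs are in Sections A.4 and A.5. We do not determine the exact logarithmic factors, or the optimal dependence on $p$ for polynomially many passes.

**Isotropy is not enough.** Let $d=2^m$ and index the columns by $\mathbb F_2^m$. The *Hadamard design* has entries $X_j^{(i)}=(-1)^{\langle a_i,j\rangle}$, with $a_i$ independent and uniform in $\mathbb F_2^m$. Like the sign design, it has i.i.d. rows with entries $\pm1$ and identity second-moment matrix.

**Proposition 1.** *Take the Hadamard design, $k=1$, $r=\sigma$, and noise as in Assumption A. For each even $t\ge2$, with probability at least $1-1/n$ over $X$, there is a one-pass procedure with $O(\log(nd))$ bits whose worst-case risk is at most*
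$$C_t\,\sigma^2\left(\frac{d^{1/t}\log^2(nd)}{n}\right)^{1/t}.$$

If $n=d^\alpha$ for a fixed $\alpha\in(0,1]$, then any even $t>1/\alpha$ gives risk $\sigma^2d^{-\Omega(1)}$. With the same memory, Laplace noise and i.i.d. signs, Theorem 2 forces risk $\Omega(\sigma^2/\log^4d)$. The procedure, given in Section A.6, exploits short linear relations among the rows, an idea due to Blum et al. (2003).

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 1

Fix $x$ and put
$$\xi_I=\bar{\mathbb E}|V_I-W_I|,\qquad e_I=\bar{\mathbb E}(1+W_I-L_I)_+.$$
At a leaf, $1+V_I=L_I$, so $e_I\le\xi_I$. At any other node, we use the identity
$$1+V_A+(1+W_A)V_D=(1+W_A)(1+W_D)+(V_A-W_A)+(1+W_A)(V_D-W_D).$$
For $u,v\in[0,1+\tau]$ and $u',v'\ge0$, we have
$$uv-u'v'\le uv-\min\{u,u'\}\min\{v,v'\}\le(1+\tau)\big((u-u')_++(v-v')_+\big).$$
Apply this with $u=1+W_A$, $v=1+W_D$, $u'=L_A$ and $v'=L_D$. By (8) and Jensen's inequality,
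$$\bar{\mathbb E}(1+V_I-L_I)_+\le(1+\tau)(e_A+\xi_A+e_D+\xi_D).$$
Consequently,
$$e_I+\xi_I\le2\xi_I+(1+\tau)\big((e_A+\xi_A)+(e_D+\xi_D)\big).$$
Iterating gives $e_{[n]}\le2(1+\tau)^h\sum_I\xi_I\le3\sum_I\xi_I$.

The final state is a function of $\partial[n]$, whose likelihood ratio under $P_x$ is $L_{[n]}$. The total variation distance is therefore at most $\bar{\mathbb E}(1-L_{[n]})_+\le\tau+e_{[n]}$. ∎

### A.2. Proof of Lemma 2

We use induction on $|I|$. Fix a common value $(a,b)$ of $\partial I$, and let $Q=\bar P(\,\cdot\mid Y_I\in\mathcal R_I(a,b))$ be the conditional law of $Y_I$. Its KL divergence from the null law of $Y_I$ is at most $H$.

For $i\in I$, let $Q_i$ be the conditional density of $Y^{(i)}$ under $Q$, given the earlier responses in $I$. Define
$$\alpha_i=2\theta\|Q_i-\bar q\|_1,\qquad\psi_i(u)=\int(\ell_u-1)Q_i=\int\ell_u\,(Q_i-\bar q).$$
By (5), $\psi_i$ is $\alpha_i$-Lipschitz and has mean zero under $\pi$. Thus $\psi_i\in\alpha_i\mathcal F_{\{i\}}$. Pinsker's inequality and the chain rule give
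$$\mathbb E_Q\sum_{i\in I}\alpha_i^2\le8\theta^2H=\lambda^2.\tag{11}$$

For dyadic $J\subseteq I$, define $\widetilde S_J$ by the recursion for $S_J$ in (7), keeping the same factors $W$ but using leaf values $\psi_i(x^{(i)})$. In the expansion of $S_I$, the coefficient of leaf $i$ is a product of factors $1+W_J$, where each $J\subset I$ ends before $i$. Since $a$ is fixed, these factors are determined by the responses in $I$ preceding $i$. Hence
$$V_I=\mathbb E_QS_I=\mathbb E_Q\widetilde S_I.$$

By the induction hypothesis, each $W_J$ with $J\subsetneq I$ has the form $\lambda[g]_T$ with $g\in\mathcal F_J$. Here we take $g=0$ if $\partial J$ is not common. Applying (9) from the leaves upward shows that, for every realization,
$$\widetilde S_I\in\Big(\sum_{i\in I}\alpha_i^2\Big)^{1/2}\mathcal F_I.$$
The class $\mathcal F_I$ is closed and convex and contains zero. By (11), the scalar factor has expectation at most $\lambda$. Therefore $V_I\in\lambda\mathcal F_I$. When $|I|=1$ no factors $W_J$ occur, so the same argument proves the base case. ∎

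### A.3. Proof of Lemma 3

**Tools.** For $m\ge1$, define the Orlicz norm
$$\|\xi\|_{(m)}=\inf\{K>0:\mathbb E\exp(\xi^2/K^2)\le e^m\}.$$
It is monotone in $|\xi|$ and nonincreasing in $m$. For independent $\xi$ and $\xi'$,
$$\Big\|\sqrt{\xi^2+\xi'^2}\Big\|_{(2m)}\le\max\{\|\xi\|_{(m)},\|\xi'\|_{(m)}\}.\tag{12}$$

We use two standard inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing, and let $\eta_j$ be independent uniform signs.

- *Symmetrization.* For independent, bounded, mean-zero processes $\xi_j(t)$,
$$\mathbb E\Phi\Big(\sup_t\Big|\sum_j\xi_j(t)\Big|\Big)\le\mathbb E\Phi\Big(2\sup_t\Big|\sum_j\eta_j\xi_j(t)\Big|\Big).$$
- *Contraction.* If $\varphi$ is $\kappa$-Lipschitz with $\varphi(0)=0$, and $t$ ranges over a bounded set of vectors, then
$$\mathbb E\Phi\Big(\sup_t\Big|\sum_j\eta_j\varphi(t_j)\Big|\Big)\le\mathbb E\Phi\Big(2\kappa\sup_t\Big|\sum_j\eta_jt_j\Big|\Big).$$

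Taking $\Phi(u)=\exp(u^2/K^2)$ turns each into an inequality between the norms above.

**The induction hypothesis.** For nonzero $z\in\{-1,0,1\}^d$, write $s=\|z\|_0$ and set
$$N_I(z)=\sup_{f\in\mathcal F_I}\Big|\sum_jz_jf(X_j)\Big|,\qquad R_I=\max_{z\ne0}\left(\frac{N_I(z)}{\sqrt s}-\frac{T\sqrt s}2\right)_+.$$
Let $K_m=2(1+34\tau)^{\log_2m}$. For $m\le n$ we have $K_m\le2e^{0.68}<4$. We claim that for $|I|=m$,
$$\|N_I(z)\|_{(m)}\le K_m\sqrt s\qquad\text{for every }z.\tag{13}$$

We first record two facts about $R_I$. Suppose that (13) holds for $I$. There are at most $(2d)^s$ vectors $z$ with $s$ nonzero entries, and $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$. Since $T^2/(4K_m^2)\ge\log(4d)$ by (4),
$$\mathbb E\exp(R_I^2/K_m^2)\le1+e^m\sum_{s\ge1}(2d)^se^{-T^2s/(4K_m^2)}\le1+e^m\le e^{2m}.\tag{14}$$

The second fact is deterministic. Fix $f\in\mathcal F_I$ and $U\subseteq[d]$, and suppose that $s'$ indices $j\in U$ have $|f(X_j)|>T$. Take $z_j=\operatorname{sign}f(X_j)$ on these indices and $z_j=0$ elsewhere. This shows that
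$$\sum_{j\in U}(|f(X_j)|-T)_+\le R_I\sqrt{s'}-\frac{Ts'}2\le\min\left\{R_I\sqrt{|U|},\ \frac{R_I^2}{2T}\right\}.\tag{15}$$

**Base case.** Every $f\in\mathcal F_{\{i\}}$ can be written as
$$f(u)=\int_{-1}^1f'(v)\big(\mathbf 1\{u>v\}-\pi((v,1])\big)\,dv,\qquad|f'|\le1.$$
Thus $N_{\{i\}}(z)\le\int_{-1}^1|\xi_v|\,dv$, where $\xi_v=\sum_jz_j(\mathbf 1\{X_j^{(i)}>v\}-\pi((v,1]))$. By Hoeffding's lemma, $\xi_v$ is sub-Gaussian with variance proxy $s/4$. Hence $\mathbb E\exp(\xi_v^2/s)\le\sqrt2<e$. Jensen's inequality gives (13) with $K_1=2$.

**Inductive step.** Let $|A|=|D|=m$, let $U$ be the support of $z$, and abbreviate $K=K_m$ and $\|\cdot\|=\|\cdot\|_{(2m)}$. By (9) and Cauchy–Schwarz,
$$N_I(z)\le\sqrt{N_A(z)^2+N_D(z)^2}+\lambda\Xi,\qquad\Xi=\sup_{g\in\mathcal F_A,\,f\in\mathcal F_D}\Big|\sum_jz_j[g(X_j)]_Tf(X_j)\Big|.\tag{16}$$
The variables $N_A(z)$ and $N_D(z)$ depend on disjoint rows. By (12), the first term in (16) has norm at most $K\sqrt s$.

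The summands in $\Xi$ are independent across $j$. They have mean zero, because $f(X_j)$ has mean zero and is independent of $g(X_j)$. Write $g_j=[g(X_j)]_T$ and $f_j=[f(X_j)]_T$. Symmetrize, and then use (15) to replace $f(X_j)$ by $f_j$. This gives
$$\|\Xi\|\le2\,\Big\|\sup_{g,f}\Big|\sum_{j\in U}\eta_jg_jf_j\Big|\Big\|+2T\sqrt s\,\|R_D\|.\tag{17}$$
By (14), $\|R_D\|\le K$.

The hypothesis (13) also holds for a vector of independent random signs on $U$, as we see by conditioning on the signs. Contraction for the $1$-Lipschitz map $[\,\cdot\,]_T$ therefore gives, for either choice of sign,
$$\Big\|\sup_{g,f}\Big|\sum_{j\in U}\eta_j(g_j\pm f_j)\Big|\Big\|\le4K\sqrt s.$$
Now $g_jf_j=\frac14(g_j+f_j)^2-\frac14(g_j-f_j)^2$, and $u\mapsto u^2/4$ is $T$-Lipschitz on $[-2T,2T]$. A second contraction bounds the first norm on the right of (17) by $2\cdot2T\cdot4K\sqrt s=16TK\sqrt s$.

Thus $\|\Xi\|\le34TK\sqrt s$. Since $\lambda T=\tau$, inequality (16) yields $\|N_I(z)\|\le(1+34\tau)K\sqrt s$. This proves (13).

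**Summing over the tree.** The $n/m$ variables $R_I$ with $|I|=m$ are independent. By (14),
$$\mathbb E\exp\Big(\frac1{16}\sum_{|I|=m}R_I^2\Big)\le e^{2n}.$$
Markov's inequality gives $\sum_{|I|=m}R_I^2\le48n$, except with probability $e^{-n}$. A union bound over the $h+1$ levels, together with (15) for $U=[d]$, proves the lemma. ∎

### A.4. Proof of Theorem 3

**The design.** Standard singular-value and restricted-isometry bounds (Vershynin, 2012, Theorems 5.39 and 5.65) show that, with probability at least $1-Ce^{-cn}$:

1. $\|X\|_{\rm op}^2\le C(n+d)$.
2. $\frac n2\|v\|_2^2\le\|Xv\|_2^2\le2n\|v\|_2^2$ for every $2k$-sparse $v$.
3. If $d\ge Cn$, then $\|X^\top u\|_2^2\ge\frac d4\|u\|_2^2$ for every $u\in\mathbb R^n$.

Fix such a design. Then $\|X\|_F^2\le2nd$, and every $2k$-sparse $v$ satisfies
$$\|\Sigma v\|_2^2\ge c\,n(n+d)\|v\|_2^2.\tag{18}$$
For $d\ge Cn$ this follows from properties 2 and 3. Otherwise it follows from $\|\Sigma v\|_2\|v\|_2\ge\|Xv\|_2^2$.

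**Rounding.** We have
$$\mathbb E\sum_i|Y^{(i)}|\,\|GX^{(i)}\|_2\le n(\sigma+r\|X\|_{\rm op})\|X\|_{\rm op}\le C\sigma e^{2\Lambda}.$$
Except with probability $Ce^{-3\Lambda}$, this sum is at most $\sigma e^{5\Lambda}$ and no coordinate overflows. Writing $v=X^\top\epsilon$, the final state is then
$$z=G(\Sigma w^*+v)+\zeta,\qquad\|\zeta\|_2\le n\sqrt b\,\sigma e^{-2\Lambda}\le\sigma.$$

**The sketch.** On a fixed $m$-dimensional subspace with $m\le b$, the singular values of $G$ lie within $(\sqrt m+t)/\sqrt b$ of one, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Condition on $\epsilon$ and take a union bound over the subspaces $\Sigma\mathbb R^U+\mathbb Rv$ with $|U|=2k$. Except with probability $e^{-3\Lambda}$, all $u,u'$ in any one of these subspaces satisfy
$$|\langle Gu,Gu'\rangle-\langle u,u'\rangle|\le\gamma\|u\|_2\|u'\|_2,\qquad\gamma=C\sqrt{k\Lambda/b}\le\tfrac12.\tag{19}$$
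The two exceptional events contribute at most $Cr^2e^{-3\Lambda}\le C\sigma^2/n$ to the risk.

**The error.** Outside these events, let $\Delta=\widehat w-w^*$. The optimality of $\widehat w$ gives
$$\|G\Sigma\Delta\|_2^2\le2\langle G\Sigma\Delta,Gv+\zeta\rangle.$$
Let $\Pi_U$ be the orthogonal projection onto $X\Sigma\mathbb R^U$, and put $\Gamma=\max_{|U|=2k}\|\Pi_U\epsilon\|_2$. Then
$$\langle\Sigma\Delta,v\rangle=\langle X\Sigma\Delta,\epsilon\rangle\le\|X\|_{\rm op}\|\Sigma\Delta\|_2\,\Gamma.$$
Combining these bounds with (19) gives
$$\|\Sigma\Delta\|_2\le4\|X\|_{\rm op}\Gamma+4\gamma\|v\|_2+5\sigma.\tag{20}$$

We have $\mathbb E\|v\|_2^2\le2\sigma^2nd$. To bound $\Gamma$, write $\epsilon^{(i)}=\sigma\sqrt{E_i}\,g_i$ with independent standard Gaussians $g_i$. Here $E_i=1$ for Gaussian noise, and the $E_i$ are independent standard exponentials for Laplace noise. Given the $E_i$, each $\Pi_U\epsilon$ is Gaussian in at most $2k$ dimensions, with covariance at most $\sigma^2\max_iE_i$ times the identity. A chi-squared tail bound and a union bound give
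$$\mathbb E\Gamma^2\le C\sigma^2k\log d\cdot\mathbb E\max_iE_i\le C\sigma^2k\Lambda^2.$$
Squaring (20) and using (18), we conclude that
$$\mathbb E\|\Delta\|_2^2\le C\sigma^2\left(\frac{k\Lambda^2}{n}+\frac{k\Lambda d}{b(n+d)}\right).$$
Substituting the value of $b$ completes the proof. ∎

### A.5. Proof of Corollary 1

Since $d/(n+d)\asymp\min\{n,d\}/n$, the upper bound follows from Theorem 3.

The lower bound $c\sigma^2k/n$ holds without any memory constraint. Give the first $k$ coordinates independent uniform values in $\{\pm\delta\}$, with $\delta^2=\sigma^2/(16n)$. By property 2 in Section A.4, changing one sign changes the law of $Y$ by KL divergence at most $8n\delta^2/\sigma^2=1/2$, for either noise law. By Pinsker's inequality, every estimator gets each sign wrong with probability at least $1/4$. The risk is therefore at least $k\delta^2/4$.

It remains to prove the lower bound $\widetilde\Omega(\sigma^2kd/(B(n+d)))$. This quantity is at most $r^2$, since $B\ge k$ and $r\ge\sigma$. For sign covariates and Laplace noise, the bound is Theorem 2.

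For Gaussian covariates, condition on all entries being at most $\rho=2\sqrt{\log(2nd)}$ in magnitude. This event has probability at least $1-1/(nd)$, and the entries remain i.i.d. under the conditioning. Theorem 2 then applies.

For Gaussian noise, put $\kappa=\sqrt{2\log(10n)}$. Let $\nu(y)\propto\exp(-\phi(y/\sigma))$, where $\phi(t)=t^2/2$ for $|t|\le\kappa$ and $\phi(t)=\kappa|t|-\kappa^2/2$ otherwise. This density satisfies the hypothesis of Theorem 2 with $\varsigma=\sigma/\kappa$. Its normalizing constant is at least $\sqrt{2\pi}\sigma$, so it lies below the Gaussian density on $[-\kappa\sigma,\kappa\sigma]$. Hence
$$\|\nu-N(0,\sigma^2)\|_{\rm TV}\le\nu(|y|>\kappa\sigma)\le e^{-\kappa^2/2}=\frac1{10n}.$$
Replacing $\nu$ by Gaussian noise in all $n$ observations raises the probability in (10) by at most $1/10$. The proof of Theorem 2 then gives risk at least $k\delta^2/8$. Each of the two modifications costs a factor $O(\Lambda)$. ∎

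### A.6. Proof of Proposition 1

Write $w^*=\omega e_J$, with $J\in\mathbb F_2^m$ and $|\omega|\le\sigma$. A *window* consists of $t$ consecutive groups of $g=\lceil(2d)^{1/t}\rceil$ rows. From the first half of the stream, form $m$ consecutive segments of $N=\lfloor n/(2mtg)\rfloor$ windows each. If $N\le C\log(nd)$, the claimed bound exceeds $\sigma^2$ and the zero estimate suffices. Assume otherwise.

Call a window in segment $l$ *useful* if one can choose a row from each group so that the corresponding vectors $a_i$ sum to the $l$th unit vector. The $g^t\ge2d$ possible sums are uniform and pairwise independent. By Chebyshev's inequality, a window is useful with probability at least $1/2$. The windows are independent, so with probability at least $1-1/n$ every segment has at least $N/4$ useful windows. Fix such a design and one suitable choice of rows in each useful window.

By symmetry of the noise, $\mathbb E\operatorname{sign}(Y^{(i)})=\mu X_J^{(i)}$, where
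$$|\mu|=\mathbb P(|\epsilon^{(1)}|<|\omega|)\ge c|\omega|/\sigma.$$
In a useful window of segment $l$, the product of the signs of the $t$ chosen responses has mean $\mu^t(-1)^{J_l}$. Since $t$ is even, a majority vote over these windows recovers the bit $J_l$, except with probability $\exp(-N\mu^{2t}/8)$. The resulting index $\widehat J$ therefore equals $J$ with probability at least $1-1/n$, unless
$$\omega^2\le C\sigma^2\big(\log(nd)/N\big)^{1/t}.\tag{21}$$
This stage stores one running product, one counter and the recovered bits.

On the second half of the stream, average $Y^{(i)}X_{\widehat J}^{(i)}$, using one register rounded as in Algorithm 1. Clip the average to $[-\sigma,\sigma]$ and output it in coordinate $\widehat J$. The conditional mean of the exact average is $\omega$ when $\widehat J=J$, and it has magnitude at most $|\omega|$ otherwise. Its variance and the contribution of rounding are $O(\sigma^2/n)$. The risk is thus at most
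$$C\omega^2\,\mathbb P(\widehat J\ne J)+C\sigma^2/n.$$
Together with (21) and $N\ge c_t\,n/(d^{1/t}\log d)$, this proves the proposition. ∎
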